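\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}
\title{Width and shape of the detectability transition for arbitrary degree sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two planted clusters in a sparse network become detectable at a threshold set by the degrees. We resolve this transition at finite size, for any sequence of expected degrees $w$ with $\|w\|_3/\|w\|_2\to0$. The transition has relative width $(\|w\|_3/\|w\|_2)^2$. We prove that in this window the performance of optimal inference converges to a scaling function which depends only on the relative sizes of the largest hubs, under a non-degeneracy condition that is needed only above the threshold. Networks without dominant hubs all share one curve. Scale-free networks with exponent $3<\gamma<4$ have the wider window $N^{-(\gamma-3)/(\gamma-1)}$, and at $\gamma=3$ the width is $1/\log N$. The proofs rest on a rigorous cavity method, a maximum principle and a scaling identity.
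\end{abstract}
\maketitle

\noindent A detectability threshold is a statement about an infinite network. The networks one actually clusters are finite, and their degrees are often very uneven. Two questions therefore remain once the threshold is known. Over what range of parameters does the transition take place in a network of $N$ nodes? And which features of the degree sequence determine its shape?

Reichardt and Leone \cite{RL} used the zero-temperature cavity method to predict a threshold $p_{in}^c$ for minimum-cut partitions, and the shape of the transition, as functions of the degree distribution. For optimal inference of two clusters the threshold is the Kesten--Stigum point. This was predicted in \cite{DKMZ}, proved in \cite{MNS,Mas}, and extended to uneven expected degrees in \cite{GLM}. For homogeneous networks the optimal accuracy at a fixed distance from the threshold is known \cite{BP}, and so is the threshold for three clusters \cite{OAI}. Near-critical behavior has been studied on the infinite tree \cite{GRP}. All these results send $N$ to infinity first. The closest finite-size results concern the Sherrington--Kirkpatrick model, which is dense, homogeneous and has no planted signal. There Du and Huang found the scale $N^{-1/3}$ and the limit law of the critical overlap \cite{DH}; see \cite{CLSX} for the free energy in the window. Here we determine the window and prove the existence of its scaling function for planted sparse networks with general degrees. The outcome parallels the classification of critical random graphs by Aldous and Limic \cite{AL,BHL}, from which we take the parametrization by hub sizes.

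We work with the degree-corrected block model \cite{KN}. Node $i$ has a weight $w_i>0$, its expected degree, with $w_1\ge\dots\ge w_N$ and mean $\bar k$. The labels $s_i=\pm1$ are independent and uniform. Given the labels, the numbers of links between pairs $i<j$ are independent Poisson variables with means
\begin{equation}
\frac{w_iw_j}{N\bar k}\,(1+\lambda s_is_j),\qquad \lambda=2p_{in}-1,\qquad 0<|\lambda|\le\lambda_0<1 .
\label{model}
\end{equation}
Here $\lambda_0$ is fixed, while $\lambda$ and $w$ are known and may depend on $N$. Simple graphs are treated below. Put
\begin{equation}
a_i=\frac{|\lambda|w_i}{\sqrt{N\bar k}},\qquad \theta=\sum_i a_i^2,\qquad \eta=\Big(\sum_i a_i^3\Big)^{1/3},\qquad x=\frac{\theta-1}{\eta^2},\qquad c_i=\frac{a_i}{\eta}.
\label{param}
\end{equation}
The Kesten--Stigum point is $\theta=1$, and near it $\eta\sim\|w\|_3/\|w\|_2$. Write $\av{\cdot}$ for the posterior average over label vectors $\sigma$, and $C_{ij}=\av{\sigma_i\sigma_j}$. We measure recovery by
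\begin{equation}
\mathcal R=N^{-2}\sum_{i,j}\E C_{ij}^2,\qquad U=\sum_{i,j}a_ia_j\,\E C_{ij}^2 .
\end{equation}
The least mean-square error with which $s_is_j$ can be estimated, averaged over $i,j$, is exactly $1-\mathcal R$. The quantity $U$ is the degree-weighted counterpart of $\mathcal R$. If $\mathcal A$ is the fraction of correctly labeled nodes, a posterior sample achieves $\E(2\mathcal A-1)^2=\mathcal R$. No estimator $\hat s$ exceeds $\sqrt{\mathcal R}$, because $\hat s^{\top}C\hat s\le N\|C\|_F$.

Consider $x\in\mathbb R$ and a sequence $c_1\ge c_2\ge\dots\ge0$ with $\sum c_i^3\le1$. We call $(x,c)$ \emph{admissible} if $x\le0$, or $\sum c_i^3<1$, or $\sum c_i^2=\infty$.

\medskip\noindent\textbf{Theorem.} \emph{There is a function $\Psi(x,c)\in(0,\infty)$ on admissible pairs with the following property. For every sequence of models (\ref{model}) in which $\eta\to0$, and in which $x$ and each $c_i$ converge to the entries of an admissible pair $(x,c)$,}
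\begin{equation}
\eta^2U\to\Psi(x,c),\qquad \mathcal R\sim\frac1N\Big(1+\frac{\lambda^2\bar k}{\eta^2}\,\Psi(x,c)\Big).
\label{main}
\end{equation}
\emph{The function $\Psi$ is nondecreasing in $x$, and $|x|\Psi(x,c)\to1$ as $x\to-\infty$. If $\sum c_i^3<1$ or $\sum c_i^2=\infty$, then $\Psi(x,c)\to\infty$ as $x\to+\infty$. For $c=0$ this growth is of order $x^2$.}
\medskip

No moment condition is placed on the degrees. The three limiting values $0$, finite and $\infty$ of $\Psi$ show that $\eta^2$ is the true width of the transition.

To prove the theorem we embed the network in a larger family of spin systems. For a pair of nodes let $\xi=s_is_j$. A Poisson observation of strength $z$ is a count with mean $z(1+\lambda\xi)/\lambda^2$. A Gaussian observation of strength $z$ is $\sqrt z\,\xi$ plus a standard normal variable. For $t\in[0,1]$, give each pair a Poisson observation of strength $ta_ia_j$ and a Gaussian one of strength $(1-t)a_ia_j$. The network is the case $t=1$. We also allow a ghost node $0$ with known label $+1$ and weight $a_0=h$, a device familiar from percolation and from inference with side information \cite{AB,Mon}. It is not counted in $\theta$ or $\eta$, and $h=0$ except in the proof of Proposition 1.

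Let $\sigma^1,\sigma^2,\dots$ be independent posterior samples, or replicas. For a set $B$ of replica indices put $\sigma_i^B=\prod_{l\in B}\sigma_i^l$. For $|B|\ge2$ define the overlap $T_B=\sum_{i\ge0}a_i\sigma_i^B$, and write $T=T_{12}$. Then $U=\E\av{T^2}$. In the expansion
\[
\E\av{T_B^m}=\sum_{i_1,\dots,i_m}a_{i_1}\cdots a_{i_m}\,\E\av{\sigma_{i_1}\cdots\sigma_{i_m}}^{|B|},
\]
the terms for $|B|=2$ are nonnegative, dominate those for larger $B$, and increase when observations are added. Hence
\begin{equation}
|\E\av{T_B^m}|\le\E\av{T^m},
\label{mono}
\end{equation}
and this remains true if, on the left, weights are decreased or terms are omitted from $T_B$.

Our cavity equations are obtained by Talagrand's method of switching on one node gradually \cite{Tal}. Let $Q$ be the law of pure-noise observations, $L(\sigma)$ the likelihood ratio against $Q$, $\E_0$ the average over independent uniform replicas, and $Z=\E_0L$. For a function $F$ of $k$ replicas,
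\[
\E\av F=\E_Q\Big[Z^{1-k}\,\E_0F\prod_{l\le k}L(\sigma^l)\Big].
\]
A count $n$ of strength $z$ contributes the factor $(1+\lambda\xi)^ne^{-z\xi/\lambda}$ to $L$, where now $\xi=\sigma_i\sigma_j$. Under $Q$ it has mean $z/\lambda^2$. Differentiating, with $C=\av\xi$, gives
\begin{equation}
\partial_z\E\av F=\lambda^{-2}\,\E\bigg[\frac{\av{F\prod_{l\le k}(1+\lambda\xi^l)}}{(1+\lambda C)^{k-1}}-\av F-\lambda\sum_{l\le k}\av{F\xi^l}+(k-1)\lambda C\av F\bigg].
\label{edge}
\end{equation}
For a Gaussian observation, integration by parts gives the limit $\lambda\to0$ of this formula. Equivalently, it is It\^o's formula for the filtering equation $d\av f=\Cov(f,\xi)\,dW$. When $F=f(\sigma^1)f(\sigma^2)$, (\ref{edge}) becomes
\begin{equation}
\partial_z\E\av f^2=\E\,\frac{\Cov(f,\xi)^2}{1+\lambda C},
\label{cov}
\end{equation}
with denominator $1$ in the Gaussian case.

Fix a node $i\ge1$. Let $\E_\tau$ refer to the system in which all strengths at $i$ are multiplied by $\tau\in[0,1]$, so that $\E_1=\E$. A prime on an overlap means that the term $i$ is omitted. Expand $(1+\lambda C)^{1-k}$ in (\ref{edge}) to third order, represent powers of $C$ by new replicas, and sum over $j\ne i$. The result is
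\begin{equation}
\partial_\tau\E_\tau\av F=a_i\sum_B\kappa_B\,\E_\tau\av{F\sigma_i^BT'_B}+O\big(a_i\,\E_\tau\av{|F|\sigma_i^{B_*}T'_{B_*}}\big).
\label{cav}
\end{equation}
Here $B\subset\{1,\dots,k+3\}$ with $|B|\ge2$, and $B_*$ consists of four new replicas. The $\kappa_B$ and the implied constant are bounded in terms of $k$ and $\lambda_0$. We record four facts about the coefficients.
\begin{itemize}
\item For $|B|=2$ they do not depend on $t$ or $\lambda$. If $k=2$ they are $\kappa_{12}=\kappa_{34}=1$ and $\kappa_{13}=\kappa_{23}=-1$, the others being zero.
\item For $B\subset\{1,\dots,k\}$ we have $\kappa_B=\nu_B$, where $\nu_B=1$ if $|B|=2$ and $\nu_B=t\lambda^{|B|-2}$ if $|B|\ge3$. We set $\nu_B=0$ if $|B|=1$.
\item For $t=0$ only sets with $|B|=2$ occur.
\item For $t=0$ there is no remainder.
\end{itemize}
In particular,
\begin{equation}
|\partial_\tau\E_\tau\av F|\lesssim a_i\sup_B\E_\tau\av{|F||T'_B|}.
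\label{C0}
\end{equation}
Define $[f]_m=\sup\E_\tau\av{|f||T'_{B_1}|\cdots|T'_{B_m}|}$, the supremum being over $\tau$ and the sets $B_l$. If $f$ does not involve node $i$ and $A\ne\emptyset$, then
\begin{equation}
\E_\tau\av{\sigma_i^Af}=\tau a_i\nu_A\,\E\av{T'_Af}+O\big(\min\{a_i[f]_1,\,a_i^2[f]_2\}\big),\qquad \E_\tau\av f=\E\av f+O(a_i^2[f]_2).
\label{C1}
\end{equation}
Indeed, at $\tau=0$ the spins $\sigma_i^l$ are uniform and independent of everything else, so (\ref{C0}) gives the bound $a_i[f]_1$. Next, apply (\ref{C0}) to each expectation on the right of (\ref{cav}) with $F=\sigma_i^Af$. Each varies by $O(a_i[f]_2)$ over $\tau\in[0,1]$, and all vanish at $\tau=0$ except the one with $B=A$. For $A=\emptyset$ all of them vanish. Integration in $\tau$ proves (\ref{C1}).

We turn to the central estimate, which says that overlaps are of order $1/\eta$. The degrees enter it through the increasing functions
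\[
\Phi(r)=\sum_{i\ge1}a_i^2\min(a_ir,1),\qquad \varphi(K)=\eta^{-2}\Phi(K/\eta)=\sum_ic_i^2\min(Kc_i,1).
\]
Note that $\varphi(1)=1$, that $\Phi(0)=0$, and that $\Phi$ is $\eta^3$-Lipschitz.

\medskip\noindent\textbf{Proposition 1.} \emph{There is $P_0=P_0(\lambda_0)$ with the following property. Let $P\ge P_0$ and $\varphi(P^2)\ge8x$, and let $\eta$ be small enough in terms of $P$, $\lambda_0$ and a bound on $|x|$. Then $\E\av{\exp(\eta|T_B|/2P^2)}\le4$ for all $t$ and all $B$.}
\medskip

\emph{Proof.} Implied constants in this proof depend only on $\lambda_0$. Put $\delta=P^{-1/2}$ and $G(u,h)=\E\av{e^{uT}}\ge1$. Maximize $(\eta-Pu-h)^PG(u,h)$ over the triangle $u,h\ge0$, $Pu+h\le\eta$. If the maximum is attained at $u=0$, it is at most $\eta^P$. Then $G(\eta/2P^2,0)\le(1-1/2P)^{-P}\le2$, and (\ref{mono}) finishes the proof.

Suppose instead that it is attained at a point $(u,h)$ with $u>0$. Write $G=G(u,h)$, $g=e^{uT}$, $g'=e^{uT'}$ and $\rho=P^2/(\eta-Pu-h)\ge P^2/\eta$. Maximality gives
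\begin{equation}
\E\av{gT}=\rho G,\qquad \partial_hG\le\rho G/P,\qquad G(u+v,h)\le(1-v\rho/P)^{-P}G\quad(0\le v<P/\rho).
\label{max}
\end{equation}
We derive a contradiction in five steps.

(i) \emph{$\Phi(\rho)\le\delta^2$.} This is a second-moment bound of the kind used in \cite{Tal}. Let $I$ be an interval and $Y=\E_0[L(\sigma^1)L(\sigma^2);|T|\in I]$. Then $Y\le Z^2$ and $\E_QL(\sigma^1)L(\sigma^2)\le e^{T^2/2}$, so
\[
\E\av{\mathbf 1_{|T|\in I}}=\E_Q[Y/Z]\le(\E_QY)^{1/2}\le\E_0[e^{T^2/2};|T|\in I]^{1/2}.
\]
Let $r$ solve $\Phi(r)=\delta^2/2$, so that $r\ge\delta^2/2\eta^3$. For an absolute constant $b>0$ we have $\log\cosh y\le y^2/2-by^2\min(y^2,1)$. By Cauchy--Schwarz, $\sum a_i^2\min(a_iv,1)^2\ge\Phi(v)^2/\theta$. For $v\ge r$, Chernoff's bound therefore gives
\[
\E_0\mathbf 1_{|T|\ge v}\le2\exp\Big(-\frac{v^2}2+\frac{(\theta-1)v^2}2+hv-\frac{b\delta^4v^2}{4\theta}\Big).
\]
For small $\eta$ it follows that $\E\av{\mathbf 1_{v\le|T|<v+1}}\le e^{-b'v^2}$, with $b'=b'(\delta)>0$. Summing over $v=r,r+1,\dots$ gives $\E\av{g|T|;|T|\ge r}\le1$. Thus $\rho\le r+1$, which proves (i).

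(ii) \emph{Upper tails under the weight $g$.} H\"older's inequality and (\ref{mono}) give $\E\av{ge^{\pm vT_B}}\le G(u+v,h)$. The same bound holds for $\E_\tau\av{g'e^{\pm vT'_B}}$. Take $v=\sqrt P/\rho$ in (\ref{max}) and use $(1-\delta)^{-P}\le e^{\sqrt P+1}$. For each fixed $m\ge1$ we obtain
\begin{equation}
\E\av{g(|T_B|-\rho)_+^m}+\E_\tau\av{g'(|T'_B|-\rho)_+^m}\lesssim(\delta\rho)^mG .
\label{tail}
\end{equation}
Also $\E_\tau\av{g'}\le G$. So a product of $m$ overlaps, weighted by $g$ or $g'$, has absolute expectation $O(\rho^mG)$.

(iii) \emph{Concentration.} Put $\tilde T_B=T_B-\rho$ if $|B|=2$, and $\tilde T_B=T_B$ otherwise. We claim that, for each of the finitely many sets $B$ used below,
\begin{equation}
\E\av{g|\tilde T_B|}\lesssim\delta\rho G .
\label{conc}
\end{equation}
The power series of $e^{uT}$ has nonnegative coefficients, so $g=\mathbf f(\sigma^1)\cdot\mathbf f(\sigma^2)$ for some vector-valued function $\mathbf f$. Let $\mathbf v=(\sqrt{a_j}\sigma_j)_{j\ge0}$, $X=\av{\mathbf f\otimes\mathbf v}$ and $\bar X=\av{\mathbf f}\otimes\av{\mathbf v}$. Then $\E|X|^2=\rho G$. Applying (\ref{cov}) to the pairs $\{0,j\}$ gives $\E|X-\bar X|^2\le2\partial_hG\le2\delta^2\rho G$. Hence both $\E\av{gT_{13}}=\E X\cdot\bar X$ and $\E\av{gT_{34}}=\E|\bar X|^2$ are at least $(1-3\delta)\rho G$. Together with (\ref{tail}) and replica symmetry, this proves (\ref{conc}) for $|B|=2$.

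For $|B|\ge3$, write $\E\av{gT_B^2}=h\E\av{gT_B}+\sum_{i\ge1}a_i\E\av{\sigma_i^BgT_B}$. Replacing $gT_B$ by $g'T'_B$ in the sum costs $O((1+u\rho)G)=O(\eta^2\rho^2G)$. Now apply (\ref{C1}) with $f=g'T'_B$, for which $[f]_m\lesssim\rho^{m+1}G$, and remove the primes at the same cost. We find
\[
(1-\theta\nu_B)\,\E\av{gT_B^2}\lesssim(\Phi(\rho)+\eta^2)\rho^2G\lesssim\delta^2\rho^2G .
\]
Since $|\nu_B|\le\lambda_0$ and $\theta$ is close to $1$, Cauchy--Schwarz gives (\ref{conc}).

(iv) \emph{The response of one node.} Put $y=a_i\rho$ and $\psi(\tau)=\E_\tau\av{\sigma_i^{12}g'}$. We show that
\begin{equation}
\psi(1)\le yG\big(1-\tfrac17\min(y,1)\big).
\label{node}
\end{equation}
For $y>2$ this follows from $\psi\le G$, so let $y\le2$. For $F=g'|\tilde T'_B|$ and any set $D$, (\ref{tail}) and Cauchy--Schwarz give $\E_\tau\av{F|T'_D|}\le\rho\,\E_\tau\av F+O(\delta\rho^2G)$. By (\ref{C0}), $|\partial_\tau\E_\tau\av F|\lesssim\E_\tau\av F+\delta\rho G$. Gronwall's inequality, started from (\ref{conc}) at $\tau=1$, yields
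\begin{equation}
\E_\tau\av{g'|\tilde T'_B|}\lesssim\delta\rho G,\qquad [g'\tilde T'_B]_1\lesssim\delta\rho^2G .
\label{conc2}
\end{equation}
Write $g'=\mathbf f'(\sigma^1)\cdot\mathbf f'(\sigma^2)$, and put $m_i=\av{\sigma_i}$, $\mathbf V=\av{\sigma_i\mathbf f'}$ and $\mathbf d=\mathbf V-m_i\av{\mathbf f'}$. Then $\psi=\E_\tau|\mathbf V|^2$. Consider also
\[
\omega(\tau)=\E_\tau|\mathbf d|^2=\E_\tau\av{g'(\sigma_i^{12}-2\sigma_i^{13}+\sigma_i^{34})}.
\]
In (\ref{cav}) for $\omega$, (\ref{conc2}) lets us replace $T'_B$ by $\rho$ for $|B|=2$ and drop all other terms, with error $O(\delta yG)$. What is left is $y$ times the derivative for a Gaussian observation of $\xi=\sigma_i$. Under such an observation, It\^o's formula gives $d\mathbf d=-2m_i\mathbf d\,dW-(1-m_i^2)\mathbf d\,dz$. So $|\mathbf d|^2$ has drift $(6m_i^2-2)|\mathbf d|^2$, and $\partial_\tau\omega\le4y\omega+O(\delta yG)$. As $\omega(0)=0$, we get $\omega\lesssim\delta yG$.

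Now apply (\ref{cav}) to $\psi$. The term $B=\{1,2\}$ is $a_i\E_\tau\av{g'T'}$, which is at most $a_i\E\av{gT}=yG$ by termwise monotonicity as in (\ref{mono}). Every other term, and the remainder, contains a factor $\sigma_i^D$ with $D\ne\emptyset$. For such $D$, $\E_\tau\av{\sigma_i^Dg'\tilde T'_B}$ vanishes at $\tau=0$, so it is $O(\delta y\rho G)$ by (\ref{C0}) and (\ref{conc2}). Therefore
\[
\partial_\tau\psi\le yG+y\,\E_\tau\av{g'(\sigma_i^{1234}-2\sigma_i^{23})}+O(\delta y^2G).
\]
The posterior average here equals $m_i^2|\mathbf V|^2-2(\mathbf V-\mathbf d)\cdot\mathbf V\le-\frac12|\mathbf V|^2+2|\mathbf d|^2$. Thus $\partial_\tau\psi\le y(G-\psi/2)+O(\delta y^2G)$, with $\psi(0)=0$. It follows that
\[
\psi(1)\le2(1-e^{-y/2})(1+O(\delta y))\,G .
\]
For $y\le2$ we have $2(1-e^{-y/2})\le y-y^2/6$, so (\ref{node}) holds if $P_0$ is large.

(v) \emph{Summation.} From $\sigma_i^{12}g=g'(\sigma_i^{12}\cosh ua_i+\sinh ua_i)$ we get $\E\av{\sigma_i^{12}g}\le\psi(1)+2ua_iG$. Hence
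\[
\rho G=hG+\sum_{i\ge1}a_i\E\av{\sigma_i^{12}g}\le(h+2\theta u)G+\rho G\big(\theta-\Phi(\rho)/7\big).
\]
As $h+2\theta u\le\eta$ and $\rho\ge P^2/\eta$, this gives $\varphi(P^2)/7\le x+P^{-2}$. That contradicts $\varphi(P^2)\ge\max(1,8x)$ once $P\ge8$. $\square$
\medskip

From here on $h=0$, and constants may also depend on $P$ and on a bound for $|x|$. By Proposition 1 and (\ref{mono}), every fixed moment norm of an overlap is $O(1/\eta)$, also when weights are decreased. The next step shows that sparsity leaves no trace in the window.

\medskip\noindent\textbf{Proposition 2.} \emph{Under the hypotheses of Proposition 1, the values of $\eta^2U$ at $t=0$ and at $t=1$ differ by $O(\eta)$.}
\medskip

\emph{Proof.} Let $|A|\in\{3,4\}$. Equation (\ref{C1}) with $f=T'_A$ and $[f]_2\lesssim\eta^{-3}$ gives
\[
\E\av{T_A^2}=\theta+\sum_ia_i\E\av{\sigma_i^AT'_A}=\theta+\theta\nu_A\E\av{T_A^2}+O(1).
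\]
So $\E\av{T_A^2}=O(1)$. The same argument applies with decreased weights, so $\E_\tau\av{T_A'^2}=O(1)$ as well.

Next take $f=T'^2T'_A$. By Cauchy--Schwarz, $[f]_2\lesssim\eta^{-4}$. Moreover,
\[
T^2T_A=f+a_i\sigma_i^AT'^2+O\big(a_i(1+|T'|)(1+|T'_A|)\big).
\]
Multiply by $a_i\sigma_i^A$, average, sum over $i$, and use (\ref{C1}). This yields
\begin{equation}
(1-\theta\nu_A)\,\E\av{T^2T_A^2}=\theta U+O(\eta^{-1}).
\label{multi}
\end{equation}
To this accuracy, then, $\E\av{T^2T_A^2}$ depends on $A$ only through $|A|$.

For $\xi=\sigma_i\sigma_j$ put
\[
D_{ij}=\sum_{k,l}a_ka_l\Cov(\sigma_k\sigma_l,\xi)^2=\av{T^2(\xi^{12}-2\xi^{13}+\xi^{34})}\ge0 .
\]
Note that $D_{ii}=0$. By (\ref{cov}),
\[
\partial_tU=\tfrac12\sum_{i,j}a_ia_j\,\E\big[D_{ij}\big((1+\lambda C_{ij})^{-1}-1\big)\big].
\]
Since $(1+\lambda C)^{-1}-1=-\lambda C+O(C^2)$ and $D_{ij}\ge0$, it suffices to bound $\sum a_ia_j\E D_{ij}C_{ij}^m$ for $m=1,2$. These two sums are
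\[
\E\av{T^2(T_{125}^2-2T_{135}^2+T_{345}^2)}\quad\text{and}\quad\E\av{T^2(T_{1256}^2-2T_{1356}^2+T_{3456}^2)}.
\]
By (\ref{multi}) the leading terms cancel in both, leaving $O(\eta^{-1})$. $\square$
\medskip

It remains to compare different degree sequences, and we may now do so at $t=0$. Nodes of weight zero do not affect $U$, so two systems of different sizes can be given the same node set.

\medskip\noindent\textbf{Proposition 3.} \emph{Take two systems with $t=0$ and parameters $(\eta,x,c)$ and $(\hat\eta,\hat x,\hat c)$, where $|x|,|\hat x|\le K$ and $K\ge1$. Suppose that $\max(x,\hat x)\le1/8$, or that both systems have $\varphi(K)\ge32\max(x,\hat x)$. Then, for $\eta$ and $\hat\eta$ small in terms of $K$,}
\[
|\eta^2U-\hat\eta^2\hat U|\lesssim_K|x-\hat x|+\|c-\hat c\|_4+\eta^2+\hat\eta^2 .
\]

\emph{Proof.} We first compute the gradient of $U$ at a point where Proposition 1 applies. Differentiate both the strengths and the factor $T^2$. Primes may be dropped in (\ref{cav}), because $\sigma_i^BT'_B=\sigma_i^BT_B-a_i$ and $\sum\kappa_B=0$. This gives
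\[
\frac{\partial U}{\partial a_i}=\sum_{A\in\{12,13,34\}}\E\av{\sigma_i^A\Pi_A},\qquad \Pi_{12}=T^3+2T,\quad\Pi_{13}=-2T^2T_{13},\quad\Pi_{34}=T^2T_{34}.
\]
Let $\Pi=\Pi_A$. Write $\Pi'$ for the same polynomial in the primed overlaps, and $\partial_D$ for $\partial/\partial T_D$. Expand $\Pi$ around $\Pi'$. By (\ref{C0}), $\E\av{\sigma_i^{A\triangle D}\partial_D\Pi'}=O(a_i\eta^{-3})$ for $D\ne A$. Therefore
\[
\E\av{\sigma_i^A\Pi}=\E\av{\sigma_i^A\Pi'}+a_i\E\av{\partial_A\Pi}+O(a_i^2\eta^{-3}).
\]
Integrate (\ref{cav}), which is now exact, and apply (\ref{C1}) to each integrand:
\[
\E\av{\sigma_i^A\Pi'}=a_i\E\av{T'_A\Pi'}+\frac{a_i^2}2\sum_{B\ne A}\kappa_B\nu_{A\triangle B}\E\av{T'_{A\triangle B}T'_B\Pi'}+O(a_i^3\eta^{-6}).
\]
Removing the primes on the right costs $O(a_i^2\eta^{-3})$. Altogether,
\begin{equation}
\frac{\partial U}{\partial a_i}=\alpha a_i+Y_i,\qquad \eta^3Y_i=\beta c_i^2+O(\eta^2c_i^2+c_i^3).
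\label{grad}
\end{equation}
Here $\beta$ does not depend on $i$, and $\alpha=\sum_A\E\av{T_A\Pi_A+\partial_A\Pi_A}=O(\eta^{-4})$.

Two exact identities now hold: $\sum_A\partial_A\Pi_A=2T^2+2$, and $\sum_ia_i\,\partial U/\partial a_i=\sum_A\E\av{T_A\Pi_A}$. They give $\alpha=\theta\alpha+\sum a_iY_i+2U+2$, that is,
\begin{equation}
(\theta-1)\alpha+\sum_ia_iY_i+2U=-2 .
\label{euler}
\end{equation}
This identity expresses the scale invariance of the window. To see this, use $a_i=\eta c_i$ and $\theta=1+x\eta^2$ to write
\[
dU=\alpha\Big(\frac{\eta^2}{2}dx+(\theta-1)\frac{d\eta}{\eta}\Big)+\sum_iY_i\Big(a_i\frac{d\eta}{\eta}+\eta\,dc_i\Big).
\]
By (\ref{euler}), the terms in $d\eta$ cancel in the differential of $\eta^2(U+1)$:
\begin{equation}
d\big(\eta^2(U+1)\big)=\tfrac12\eta^4\alpha\,dx+\sum_i\eta^3Y_i\,dc_i=O\Big(|dx|+\sum_i(\eta^2c_i^2+c_i^3)|dc_i|\Big).
\label{flow}
\end{equation}
The term with $\beta$ has dropped out because $\sum c_i^3=1$ forces $\sum c_i^2dc_i=0$.

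Join the two systems by interpolating $x$ and each $c_i^3$ linearly, with $\eta$ determined by $\eta^{-2}=\sum c_i^2-x$. By concavity of $y^{2/3}$, $\eta$ never exceeds the larger of its two end values. At each point of the path, the vector of the $c_i$ dominates half of one of its end values. So $\varphi(2K)\ge8x$ throughout, and Proposition 1 applies uniformly. Along the path,
\[
\int\sum_ic_i^2|dc_i|\le\tfrac23,\qquad \int\sum_ic_i^3|dc_i|\le\sum_i\max(c_i,\hat c_i)^3|c_i-\hat c_i|\le2\|c-\hat c\|_4 .
\]
Integrating (\ref{flow}) proves the claim. $\square$
\medskip

We can now prove the theorem. Every admissible pair is the limit of some sequence of systems: keep more and more of the $c_i$, slightly reduced, and add many equal small weights. Take any sequence as in the theorem. Its hub profiles satisfy $c_i\le i^{-1/3}$, so they converge in $\ell^4$. In terms of the limiting profile,
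\[
\lim\varphi(K)=\sum_ic_i^2\min(Kc_i,1)+K\Big(1-\sum_ic_i^3\Big).
\]
This tends to infinity with $K$ if $\sum c_i^3<1$ or $\sum c_i^2=\infty$. Admissibility therefore supplies the hypotheses of Propositions 1--3. By Propositions 2 and 3, $\eta^2U$ is a Cauchy sequence, and any two sequences with the same $(x,c)$ give the same limit. We call this limit $\Psi(x,c)$. Raising $x$ at a fixed finite profile raises $\eta$ and all the $a_i$, so $\Psi$ is nondecreasing in $x$.

For $x\le0$, Proposition 1 applies with $P=P_0$. Hence $[T']_2\lesssim\eta^{-2}\sqrt U$, with a constant independent of $x$. Insert (\ref{C1}) into $U=\theta+\sum a_i\E\av{\sigma_i^{12}T'}$ to get $\theta+(\theta-1)U=O(\eta\sqrt U)+o(1)$. In the limit,
\begin{equation}
|1+x\Psi|\le C_1\sqrt\Psi\qquad(x\le0),
\label{sub}
\end{equation}
where $C_1$ is a constant. This is the analogue of Chatterjee's third-moment bound for the Sherrington--Kirkpatrick model \cite[Prop.~11.7.6]{Tal}. It shows that $\Psi>0$ for $x\le0$, and hence everywhere. Since $\Psi\le\Psi(0,c)$ for $x\le0$, it also gives $\Psi=O(1/|x|)$, and then $|x|\Psi\to1$ as $x\to-\infty$.

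To pass from $U$ to $\mathcal R$, let $S=\sum_i\sigma_i^{12}$, $\|S\|^2=\E\av{S^2}=N^2\mathcal R$ and $M=\sum_ia_i$. Then $M^2=\lambda^2N\bar k$, and $M\ge\theta^2\eta^{-3}$ by Cauchy--Schwarz. Apply (\ref{C1}) with $f=T'$ and with $f=S-\sigma_i^{12}$. For the latter, $[f]_2\lesssim\eta^{-2}\|S\|$ by termwise monotonicity. We obtain
\[
\E\av{TS}=M+MU+O(\eta^{-3}),\qquad \|S\|^2=N+M\,\E\av{TS}+O(M\eta^{-1}+\eta^{-2}\|S\|).
\]
As $U\asymp\eta^{-2}$, the first relation gives $\E\av{TS}\sim MU$, and so $\|S\|\ge\E\av{TS}/\sqrt U\gtrsim\eta^{-4}$. The second then gives $\|S\|^2\sim N+M^2U$. This completes (\ref{main}).

For the behavior at large $x$ we may take $t=0$. First let $c_1>0$, and put $\mu=\eta\,\E\av{T\sigma_1^{12}}\ge0$, which is nondecreasing in $x$ at a fixed profile. Expand $T$ and apply (\ref{C1}) at each node $i\ne1$ with $f=\sigma_1^{12}$, for which $[f]_2\le U$. The result is
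\[
|c_1+(x-c_1^2)\mu|\le C_2\,\eta^2(U+1),
\]
with an absolute constant $C_2$. Choose $x_0<0$ such that $C_2\Psi(x_0,c)<c_1/3$. Then $\mu\ge c_1/(2|x_0|+2)$ at $x_0$ for small $\eta$, and hence for all larger $x$. The same inequality now shows that $\Psi$ grows at least linearly in $x$.

If $c=0$, then $\varphi(K)\to K$. Proposition 1 with $P^2=9x$ gives $\Psi\lesssim x^2$ for large $x$. For the lower bound take equal weights. After rescaling and adding an uninformative diagonal, the data form the matrix $\vartheta\,ee^\top+H$. Here $\vartheta=\sqrt\theta$, $e=s/\sqrt N$, and $H$ is a Gaussian orthogonal matrix with off-diagonal variance $1/N$. Let $\Lambda(\vartheta)$ be the expected top eigenvalue. By rotation invariance we may compute it with $e$ equal to the first basis vector.

The Sudakov--Fernique inequality states that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum. It lets us replace $v^\top Hv$ by $2n\cdot v/\sqrt N$ on the unit sphere, with $n$ a standard normal vector. Completing squares gives
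\[
\Lambda(1)\le b+\frac1b+\frac1{N(b-1)}\quad\text{for all }b>1,\qquad\text{so}\qquad\Lambda(1)\le2+2N^{-2/3}.
\]
An orthogonal transformation fixing $e$ makes $H$ tridiagonal, with centered diagonal entries and off-diagonal entries $\chi_{N-k}/\sqrt N$ \cite{DE}. The latter have means at least $1-(k+1)/N$. The test vector $v_k\propto\vartheta^{-k}$ gives
\[
\Lambda(\vartheta)\ge\vartheta+\frac1\vartheta-O\Big(\frac1{N(\vartheta-1)}\Big).
\]
Now $\vartheta=1+(x/2+o(1))N^{-1/3}$. For large $x$ the top eigenvector $v$ therefore satisfies
\[
\E(e\cdot v)^2\ge\frac{\Lambda(\vartheta)-\Lambda(1)}{\vartheta-1}\ge\big(x/2-O(1)\big)N^{-1/3}.
\]
On the other hand, $\E(e\cdot v)^2=\E\,v^\top Cv/N\le(U/\theta N)^{1/2}\sim\sqrt\Psi\,N^{-1/3}$. Thus $\sqrt{\Psi(x,0)}\ge x/2-O(1)$, and the theorem is proved.

The limits (\ref{main}) also hold for simple graphs, in which (\ref{model}) is the probability of a link, provided $\lambda$ stays away from $0$. An observation with law $\bar p+\xi\Delta$ increases $\E\av f^2$ by $\E[\Cov(f,\xi)^2J(C)]$, where $J(C)=\sum\Delta^2/(\bar p+C\Delta)$ and the sum runs over outcomes. For Bernoulli and Poisson observations of small strength $z$ alike, $J(C)=z(1+O(z))/(1+\lambda C)$. Exchange the observations one pair at a time. Each $\E C_{ij}^2$ is then trapped between its values in two Poisson models with weights $a_i(1\pm C_3a_i^2)$, for a constant $C_3$. These models have the same limit $(x,c)$, because $\sum a_i^4\le\eta^4$.

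Let us finally read off the dependence on the degree distribution. Suppose that $m_r=N^{-1}\sum w_i^r$ converges for $r=1,2,3$ to positive limits with $m_2>m_1$, and that $w_1=o(N^{1/3})$. Then $c=0$, and the theorem becomes
\begin{equation}
x\simeq\Big((2p_{in}-1)^2\frac{m_2}{m_1}-1\Big)\frac{m_2N^{1/3}}{m_3^{2/3}},\qquad \mathcal R\sim\frac{m_1^2}{(m_3N)^{2/3}}\,\Psi(x,0).
\end{equation}
All such networks collapse onto one curve, with scales fixed by three moments. For scale-free networks take $w_i=(N/i)^{1/(\gamma-1)}$, which corresponds to $p(k)\propto k^{-\gamma}$ at large $k$. Evaluating the sums in (\ref{param}) gives the following orders of magnitude. Every $x$ is admissible in each case.
\begin{center}
\begin{tabular}{c|c|c|c}
exponent & width $\eta^2$ & hub profile & $\mathcal R$ in the window\\ \hline
$\gamma>4$ & $N^{-1/3}$ & $c=0$ & $N^{-2/3}$\\
$\gamma=4$ & $N^{-1/3}(\log N)^{2/3}$ & $c=0$ & $(N\log N)^{-2/3}$\\
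$3<\gamma<4$ & $N^{-(\gamma-3)/(\gamma-1)}$ & $c_i\propto i^{-1/(\gamma-1)}$ & $N^{-2/(\gamma-1)}$\\
$\gamma=3$ & $1/\log N$ & $c_i\propto i^{-1/2}$ & $N^{-1}$
\end{tabular}
\end{center}
The last row is the exponent used for the scale-free examples in \cite{RL}. There the center of the window itself moves with the size, as $p_{in}^c-\frac12\asymp(\log N)^{-1/2}$.

To summarize, the width of the detectability transition is given by a ratio of two norms of the degree sequence. Its shape is given by a function $\Psi(x,c)$ that retains only the sizes of the largest hubs. The result concerns optimal inference of two clusters with prescribed expected degrees. It makes no claim about minimum cuts, or about exponents $\gamma<3$, for which $\eta$ does not vanish. We have characterized $\Psi$ as a limit and have no closed formula for it; the results of \cite{DH} suggest one at $c=0$ in terms of the edge of a spiked random matrix. The best mean-square error is determined asymptotically by (\ref{main}), whereas the best value of $\E(2\mathcal A-1)^2$ is only confined between $\mathcal R$ and $\sqrt{\mathcal R}$.

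\end{document}
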